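# The Price of Foresight in Certified Gaps: A Cube-Root Law for Truckload Bid Acceptance with Relocating Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandrasekaran (2026) certifies a truckload acceptance policy by comparing its profit with a Lagrangian bound computed on the realized tenders. We ask what this certificate reports when the relaxation is exact and the policy is optimal. When trucks are scarce it reports a gap that grows with the fleet, because the bound sees the future.

We prove three things for $K$ trucks on a fixed network with smooth Poisson demand. Each involves an explicit constant $J$, which is positive when truck values decline continuously over some interval of time. First, the best Lagrangian bound lies $(0.996\ldots+o(1))JK^{1/3}$ below the fluid value in expectation. Second, when $J>0$, prices fitted from one sample path converge only at rate $K^{-1/3}$, and their error follows Chernoff's distribution. Third, every online policy has expected certified gap at least $(0.172\ldots-o(1))JK^{1/3}$.

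For exponential rewards with separable appointment profiles we determine the smallest expected gap. It is $(0.859\ldots+o(1))JK^{1/3}$. The constant combines the first zero of the Airy function with the variance of Chernoff's distribution.

## 1 Introduction

A carrier that receives a certified gap wants to know how much of it can be recovered. Chandrasekaran (2026), cited below as [C], separates the gap into policy loss and relaxation slack. The optimum between the two is a hindsight optimum, so some of the policy loss may be beyond the reach of any policy.

[C] also shows that prices fitted on one sample path transfer to another, with error $O_p(K^{-1/2})$. That analysis assumes that every market always has idle trucks. The value of a truck is then constant in time.

We study scarce trucks, whose value falls as time passes, and ask: **if the relaxation is exact and the policy is optimal, what gap does the certificate still report?** The answer rests on one observation. Dual feasibility forces truck values to be monotone in time, so solving the dual on one sample path is a form of isotonic regression. Both the prices and the bound inherit its cube-root behavior.

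1. **The bound (§3).** We find the second-order term of the expected Lagrangian bound, with its constant, for general smooth reward and travel-time densities (Theorem 1).
2. **Portability (§4).** We find the limit law of the fitted truck values. Where these values decline, the error has order $K^{-1/3}$ and is not Gaussian (Theorem 2).
3. **Limits of the certificate (§5).** We give an explicit floor under the certified gap of every policy (Theorem 3). In an exponential model we find the floor exactly, which shows that the exponent $1/3$ is sharp (Theorem 4).

### 1.1 Related work

**Dual convergence and regret.** With finitely many resource constraints and smooth rewards, sample duals converge at the square-root rate (Li and Ye, 2019). Bray (2019) proves that they are asymptotically normal and that regret against hindsight is logarithmic. Chen et al. (2026) study online linear programs with exogenous replenishment. In our model a continuum of inventory constraints carries a positive price, and the rate, the limit law and the regret all change.

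**Cube-root losses.** Losses of order $K^{1/3}$ against a *fluid* benchmark are known for queues (Kim and Randhawa, 2018). Balseiro, Ma and Zhang (2023) obtain this order, up to logarithms, for stock-dependent pricing of reusable resources. Such results give no floor under a hindsight certificate, because hindsight also loses order $K^{1/3}$. The two constants have to be compared.

**Hindsight benchmarks.** For an overloaded loss system with discrete rewards, Bray (2026) shows that hindsight is within $O(1)$ of the fluid value. Arlotto et al. (2026) give a two-type example in which it exceeds the online optimum by a square-root term. We know of no earlier cube-root limit law for bid prices, or sharp constant for a cube-root gap between hindsight and online values.

**Borrowed tools.** Cube-root limits in monotone estimation go back to Chernoff (1964) and Prakasa Rao (1969). The convex-minorant process is analyzed by Groeneboom (1989), and a relative of our Lemma 2(c) appears in Janson (2013). Markets decouple here much as components do in additive isotone regression (Mammen and Yu, 2007). The logarithmic transform in §5.2 follows Gallego and van Ryzin (1994) and Todorov (2007). The Airy ground state for a path pressed against a wall is as in Ferrari and Spohn (2005).

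## 2 Model

### 2.1 Trucks, tenders, and policies

There are finitely many markets. The horizon $[0,T]$ consists of $T$ unit *periods*. A *cell* is a market–period pair, and a *site* is a market–time pair $x=(m,t)$. Market $m$ starts with $K_m=Kz^0_m+O(1)$ of the $K$ trucks, where $z_m^0>0$.

A tender has a reward $r\in\mathbb R$ and a type $e=(x,y)$. It is offered and picked up at site $x$. It frees its truck at $y$, which is either a site in a later period or the symbol $\partial$, meaning after the horizon.

Tenders form a Poisson process of intensity $Kf(e,r)\,de\,dr$. Sites carry Lebesgue measure and $\partial$ has mass one. Put
$$\bar F(e,\theta)=\int_\theta^\infty f(e,r)\,dr,\qquad \Psi(e,\theta)=\int (r-\theta)_+f(e,r)\,dr .$$

**Assumption 1 (smooth demand).** For each pair of cells, counting $\partial$ as a cell, $f$ and $\bar F$ are Lipschitz when the reward is restricted to a bounded interval. Also $\sup_e\int_0^\infty r^2f(e,r)\,dr<\infty$.

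As in assumption (A2) of [C], trip times include rests, so any idle truck at the origin can serve a tender. Terminal market values can be folded into the rewards.

For a finite set $S$ of tenders, let $r(S)$ be its total reward. Let $X^S(m,t)$ be $K_m$ plus the deliveries minus the pickups of $S$ in market $m$ up to time $t$. The set is *feasible* if $X^S\ge0$. The hindsight optimum $V^\star$ is the largest reward of a feasible set.

An online policy $\pi$ knows $f$ and sees $(e,r)$ when a tender is offered. It decides at once, possibly at random, and keeps its accepted set feasible. Its reward is $V^\pi$. Write $V^{\rm on}=\sup_\pi\mathbb EV^\pi$.

### 2.2 Potentials and the certificate

A *potential* is a function $w(m,t)=\nu(\{m\}\times[t,T])$, where $\nu$ is a finite measure on sites. It is nonnegative and nonincreasing in time. Set $w(\partial)=0$ and $\Delta w(e)=w(x)-w(y)$. Define
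$$D_K(w)=\sum_mK_mw(m,0)+\sum_i\bigl(r_i-\Delta w(e_i)\bigr)_+ .$$
Since $\int X^Sd\nu=\sum_mK_mw(m,0)-\sum_{i\in S}\Delta w(e_i)$, we have
$$r(S)=D_K(w)-\sum_i\mu_i-\int X^S\,d\nu. \tag{1}$$
Here $\mu_i=(r_i-\Delta w(e_i))_+-(r_i-\Delta w(e_i))\mathbf 1\{i\in S\}\ge0$ is the *mismatch cost* of tender $i$.

For load prices $\lambda_i\ge0$, let $W_\lambda(x)$ be the best total of $r_i-\lambda_i$ that one truck can collect from site $x$. This is the value table of [C] without hourly rounding. The Lagrangian bound is $L(\lambda)=\sum_i\lambda_i+\sum_mK_mW_\lambda(m,0)$.

**Lemma 1 (no relaxation slack).** Almost surely $V^\star=\min_wD_K(w)=\min_\lambda L(\lambda)$. If $\lambda$ minimizes $L$, then $W_\lambda$ minimizes $D_K$.

*Proof.* *Step 1.* By (1), $V^\star\le D_K(w)$ for all $w$. Discard the tenders with reward below $-D_K(0)/\min_mK_m$. Finitely many remain, so minimum-cost-flow duality gives a feasible set and a potential of equal value. That potential is at most $D_K(0)/\min_mK_m$, so the discarded tenders add nothing to its value.

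*Step 2.* If $\lambda_i=(r_i-\Delta w(e_i))_+$, telescoping gives $W_\lambda\le w$, and hence $L(\lambda)\le D_K(w)$. Conversely, each $W_\lambda$ is a potential with $\lambda_i\ge r_i-\Delta W_\lambda(e_i)$. Hence $D_K(W_\lambda)\le L(\lambda)$. ∎

The smallest expected certified gap, over all policies and all choices of duals, is therefore
$$\mathcal G_K=\mathbb EV^\star-V^{\rm on}.$$

### 2.3 The fluid problem

The fluid value $V_f$ is the minimum over potentials of
$$\sum_mz^0_mw(m,0)+\int\Psi(e,\Delta w(e))\,de.$$
The first term bounds the mass of $\nu$, so a minimizer exists by weak compactness. From now on $(w,\nu)$ denotes a minimizer. Then $\mathbb ED_K(w)=KV_f+O(1)$ and $\mathbb ED_K(w)^2=O(K^2)$.

Let $u(e)=\bar F(e,\Delta w(e))$ be the accepted flow, and let $\phi(e)=f(e,\Delta w(e))$ be the density of marginal tenders. Write $u^-(x)=\int u(x,y)\,dy$ for pickups and $u^+(x)=\int u(x',x)\,dx'$ for deliveries. Define $\phi^\pm$ in the same way.

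The idle mass is $z(m,t)=z^0_m+\int_0^t(u^+-u^-)$. Adding a small atom to $\nu$, and rescaling $\nu$, give the optimality conditions
$$z\ge0,\qquad\int z\,d\nu=0. \tag{2}$$
By convexity they are also sufficient.

**Assumption 2 (regular fluid solution).** The functions $u^-$ and $\phi^-$ are bounded away from zero. Each cell splits into finitely many intervals, called *stretches*. On the interior of each stretch, $w$ agrees with a function that is $C^1$ on its closure, and either $w$ is constant or $z\equiv0$.

Define the turnover $a$, the price scale $\beta$, the hourly cost of idleness $h$, and its normalized form $\Gamma$:
$$a=u^++u^-,\qquad \beta=\frac{a}{\phi^++\phi^-},\qquad h=-\partial_tw,\qquad\Gamma=\frac h{\beta a}.$$
The functions $a$ and $\beta$ are Lipschitz on each stretch. Where $h>0$ we have $z\equiv0$, so $u^+=u^-$. The network constant is
$$J=\int(\beta ah^2)^{1/3}dx=\int\beta a\,\Gamma^{2/3}dx .$$
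If $z>0$ everywhere, as in the subcritical regime of [C], then $J=0$.

Let $Z$ be the minimizer of $B(s)+s^2$, where $B$ is a two-sided Brownian motion. Its law is Chernoff's distribution, and $\mathbb EZ^2=0.26355\ldots$ (Groeneboom and Wellner, 2001). Let $-\mathsf A=-2.33810\ldots$ be the first zero of the Airy function. Put
$$\chi=3\cdot2^{1/3}\,\mathbb EZ^2=0.996\ldots,\qquad \alpha=2^{-1/3}\mathsf A=1.855\ldots$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-j})$ for every $j$. Implied constants may depend on the instance and on a fixed accuracy $\varepsilon$.

## 3 The Hindsight Bound

### 3.1 A Brownian idle pool

Fix $\gamma>0$. Let $G$ be the greatest convex minorant of $B(s)+\gamma s^2/2$ on $\mathbb R$, and let $G'$ be its left derivative. Set
$$Y_\gamma(s)=B(s)+\gamma s^2/2-G(s)\ge0,\qquad v_\gamma(s)=\gamma s-G'(s).$$
We will use $Y_\gamma$ as an idle pool and $v_\gamma$ as a price correction. The minorant is linear wherever $Y_\gamma>0$, so
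$$dY_\gamma=dB+v_\gamma\,ds,\qquad dv_\gamma\le\gamma\,ds,\qquad Y_\gamma\,dv_\gamma=\gamma Y_\gamma\,ds. \tag{3}$$

**Lemma 2 (cost of the pool).**

(a) The processes $(Y_\gamma,v_\gamma)$ are stationary, jointly in $\gamma$, and $\sup_{[0,1]}(Y_\gamma+|v_\gamma|)$ has all moments.

(b) $v_\gamma(0)$ has the law of $(4\gamma)^{1/3}Z$.

(c) $\mathbb E[\gamma Y_\gamma(0)+\tfrac12v_\gamma(0)^2]=\chi\gamma^{2/3}$.

*Proof.* *Step 1.* Shifting the origin replaces $B$ by another Brownian motion and adds an affine function. This proves stationarity. The variable $H=\sup_s(|B(s)|-\gamma s^2/4)$ has all moments, and $-H\le G(s)\le H+\gamma s^2$. By convexity, $Y_\gamma$ and $|v_\gamma|$ are $O(1+H)$ on $[0,1]$.

*Step 2.* Up to a null set, $G'(0)>c$ exactly when the minimizer of $B(s)+\gamma s^2/2-cs$ is negative. By Brownian scaling, that minimizer has the law of $c/\gamma+(2/\gamma)^{2/3}Z$. This gives (b).

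*Step 3.* By scaling, $\mathbb EY_\gamma=k_1\gamma^{-1/3}$ and $\mathbb Ev_\gamma^2=k_2\gamma^{2/3}$, where $k_2=4^{2/3}\mathbb EZ^2$. By (3),
$$\int_0^1(Y_\gamma-Y_1)(ds-dv_1)\ge0.$$
Integrate by parts and take expectations. The boundary terms cancel by stationarity, leaving
$$0\le\mathbb E[Y_\gamma-Y_1+v_1(v_\gamma-v_1)]\le\mathbb E[Y_\gamma+\tfrac12v_\gamma^2]-\mathbb E[Y_1+\tfrac12v_1^2].$$
So $k_1\gamma^{-1/3}+\frac12k_2\gamma^{2/3}$ is smallest at $\gamma=1$. This forces $k_1=k_2$. Since $\frac32k_2=\chi$, (c) follows. ∎

### 3.2 Price corrections

Let $\zeta_i=r_i-\Delta w(e_i)$ be the surplus of tender $i$, and put $\eta=K^{-0.3}$. The tenders with $\zeta_i>2\eta$ form the *core*. We build price corrections from the core alone. They are then independent of the marginal tenders on which they act.

In one cell, core pickups and core deliveries are independent Poisson processes. Their total rate is $Ka_K$, where $a_K=a+O(\eta)$. Measuring from the start of the cell, let $N(t)$ be core deliveries minus core pickups, minus its mean. Put $s(t)=K^{1/3}\int^ta_K$.

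By Komlós, Major and Tusnády (1975, 1976), a compensated unit Poisson process can be coupled with a Brownian motion so that their maximal distance on $[0,n]$ exceeds $C\log n+x$ with probability at most $Ce^{-cx}$. Each cell therefore has a two-sided Brownian motion $B$ such that, w.o.p. and throughout the cell,
$$|N(t)-K^{1/3}B(s(t))|\le K^{1/4},\qquad K^{1/3}|B|\le K^{0.51},\qquad Y_\gamma+|v_\gamma|\le K^{0.01}. \tag{4}$$
The last bound holds for any fixed finite set of values $\gamma$, by Lemma 2(a). We construct these motions from the core and independent auxiliary randomness. Conditioning on the core will include conditioning on them. We do not need different cells to be independent.

Fix finitely many disjoint intervals $I$, each within a stretch. A *correction* is a function that vanishes outside these intervals and on each of them has the form
$$v(t)=K^{-1/3}\psi(t)\beta(t)\,\tilde v(s(t)).$$
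Here $\psi$ is a fixed Lipschitz function with values in $[0,1]$. We require $|\tilde v|\le K^{0.02}$, and $\tilde v\,ds=d(\tilde Y-B)$ for some function $\tilde Y$ with $0\le\tilde Y\le K^{0.01}$. In particular $\sup|v|=o(\eta)$.

**Lemma 3 (markets decouple).** On the event (4), every correction satisfies, uniformly in $x$,
$$K\int v(x')\phi(x',x)\,dx'=O(K^{0.51}),\qquad K\int v(y)\phi(x,y)\,dy=O(K^{0.51}). \tag{5}$$
Moreover,
$$\frac K2\int\phi\,(\Delta v)^2de=\frac12\sum_I\int_I\psi^2\beta\,\tilde v^2\,ds+O(K^{1/4}). \tag{6}$$

*Proof.* For a Lipschitz function $g$ on $I$,
$$K\int_Ivg\,dt=K^{1/3}\int_I\frac{\psi\beta g}a\,d(\tilde Y-B)+O(K\eta^2).$$
Integration by parts bounds this by $O(K^{0.51})$, which proves (5).

Next expand $(\Delta v)^2$. By (5), the cross term contributes $O(\eta K^{0.51})$. The squares contribute $\frac K2\int(a/\beta)v^2dx$, which equals the sum in (6) up to $O(K\eta^3)$. ∎

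### 3.3 The second-order term

**Theorem 1 (the expected Lagrangian bound).** Under Assumptions 1–2,
$$\mathbb EV^\star=KV_f-(\chi J+o(1))K^{1/3}.$$

*Proof.* Steps 1–2 construct a potential and Steps 3–5 construct a feasible set. Fix $\varepsilon>0$.

*Step 1 (a better potential).* Choose disjoint closed intervals $I$ in the interiors of stretches, constants $0<\gamma_I<\min_I\Gamma$, and cutoffs $\psi$ that vanish at the ends of each $I$. Since $\Gamma$ is piecewise continuous, we can arrange that
$$\sum_I\int_I\psi\beta a\gamma_I^{2/3}dt\ge J-\varepsilon.$$
On the event (4), let $v$ be the correction with $\tilde v=v_{\gamma_I}$. Otherwise let $v=0$. By (3), for large $K$,
$$dv\le(\psi\beta a\gamma_I+O(\eta))\,dt\le h\,dt\quad\text{on }I.$$
So $w+v$ is a potential, and $v$ has total variation $O(1)$.

*Step 2 (its value).* Each core tender contributes exactly $-\Delta v$ to $D_K(w+v)-D_K(w)$. The other tenders are independent of $v$. Given the core, the expected difference is therefore
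$$\int v\,dN+K\int\bigl[\Psi(e,\Delta w+\Delta v)-\Psi(e,\Delta w)\bigr]de .$$
The bracket equals $-u\,\Delta v+\frac12\phi(\Delta v)^2+O(\eta^3)$. Its linear term integrates to $\int v(u^+-u^-)\,dx=0$, because $h>0$ on the support of $v$.

By (4), (6) and $\psi^2\le\psi$, the expected difference is at most
$$\sum_I\int_I\psi\beta\bigl(v_{\gamma_I}dB+\tfrac12v_{\gamma_I}^2ds\bigr)+O(K^{1/4}).$$
Substitute $dB=dY_{\gamma_I}-v_{\gamma_I}ds$ and integrate by parts, using (3). The sum becomes
$$-\sum_I\int_I\psi\beta\bigl(\gamma_IY_{\gamma_I}+\tfrac12v_{\gamma_I}^2\bigr)ds+O(K^{0.02}).$$
Take expectations with Lemma 2(c). Failure of (4) has a negligible effect, by Cauchy–Schwarz. Hence $\mathbb EV^\star\le KV_f-(\chi(J-\varepsilon)-o(1))K^{1/3}$.

*Step 3 (a target pool).* Now partition all stretches into finitely many intervals $I$. Choose constants $\gamma_I>0$ with $\Gamma\le\gamma_I\le\Gamma+\varepsilon$ on $I$. Put $J_\varepsilon=\sum_I\int_I\beta a\gamma_I^{2/3}dt$, which tends to $J$ as $\varepsilon\to0$.

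The pool must be small at the ends of each interval, where $\nu$ may have atoms. Let $s(I)=[s_0,s_1]$ and define
$$\tilde Y(s)=\min\Bigl\{Y_{\gamma_I}(s),\ \min_{j=0,1}\bigl[K^{-0.01}+B(s)-B(s_j)+K^{0.02}|s-s_j|\bigr]\Bigr\}.$$
A Brownian motion with drift $c>0$ ever falls to $-\delta$ with probability $e^{-2c\delta}$. So w.o.p. the $j$th bracket is at least $\frac12K^{0.02}|s-s_j|$ throughout the interval.

On this event and (4), $\tilde Y$ is nonnegative and is at most $K^{-0.01}$ at both ends. It equals $Y_{\gamma_I}$ at distance more than one from the ends. The derivative $\tilde v$ of $\tilde Y-B$ is bounded by $K^{0.02}$.

Let $v$ be the resulting correction, with $\psi=1$. Put $Y=K^{1/3}\tilde Y$ inside the intervals and $Y=0$ at their ends. The jumps of $Y$ are at most $b:=K^{1/3-0.01}$.

*Step 4 (a feasible set: Appendix A).* Let $S_0=\{i:\zeta_i>\Delta v(e_i)\}$. Lemma 6 gives, w.o.p., a feasible set $S$ with $X^S\le Kz+Y+O(b)$. It differs from $S_0$ in $O(bK^{1/4})$ tenders, all with $\eta<|\zeta_i|\le2\eta$. Let $\Omega$ be the event that all these constructions succeed.

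*Step 5 (its value).* Apply (1) with the fluid potential. Given the core, the expected mismatch cost of $S_0$ is
$$K\int\!\!\int_0^{\Delta v}\zeta f(e,\Delta w+\zeta)\,d\zeta\,de=\frac K2\int\phi(\Delta v)^2de+O(K\eta^3).$$
By (6) this equals $\frac12\sum_I\int_I\beta v_{\gamma_I}^2ds+O(K^{1/4})$. Passing from $S_0$ to $S$ adds $O(\eta bK^{1/4})=o(K^{1/3})$. By (2),
$$\int X^Sd\nu\le\int Yh\,dx+O(b)\le\sum_I\int_I\beta\gamma_IY_{\gamma_I}\,ds+O(b).$$
Lemma 2(c) now gives
$$\mathbb E[r(S)\mathbf 1_\Omega]\ge KV_f-(\chi J_\varepsilon+o(1))K^{1/3}. \tag{7}$$
Since $V^\star\ge0$, the same lower bound holds for $\mathbb EV^\star$. Let $\varepsilon\to0$. ∎

## 4 Portability of Fitted Prices

**Theorem 2 (Chernoff law for truck values).** Under Assumptions 1–2, let $\hat w$ be any measurable minimizer of $D_K$, such as $W_\lambda$ for optimal duals $\lambda$. Let $x$ be a uniformly random site, independent of the tenders. Then, jointly with $x$,
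$$K^{1/3}\bigl(\hat w(x)-w(x)\bigr)\ \Longrightarrow\ \Bigl(\frac{4\beta(x)^2h(x)}{a(x)}\Bigr)^{1/3}Z,$$
where $Z$ is independent of $x$.

*Proof.* Take $v$, $S$ and $\Omega$ from Steps 3–4 above, and put $g=\hat w-w-v$. Fix $\delta>0$ and let $\tau=\delta K^{-1/3}$. For a set $E$ of types, write $\phi(E)=\int_E\phi$.

*Step 1 (mismatches are cheap).* By Lemma 1 and (1), the mismatch cost of $S$ against $\hat w$ is at most $V^\star-r(S)$. By Theorem 1 and (7), its expectation on $\Omega$ is at most $(\chi(J_\varepsilon-J)+o(1))K^{1/3}$.

*Step 2 (a finite description of $\hat w$).* Since $D_K(\hat w)\le D_K(w)=O_p(K)$, we have $\hat w\le K^{0.01}$ with probability tending to one.

Cut each cell into $\lceil K^{1/2}\rceil$ equal pieces. Call a piece *calm* if $\hat w$ varies on it by at most $\tau/4$, and regard $\partial$ as calm. By monotonicity, only $O(K^{0.01}/\tau)$ pieces are not calm. Their total length is $o(1)$.

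Record which pieces are calm. On each calm piece, record a multiple $\bar w$ of $\tau/4$ that is within $\tau/2$ of $\hat w$. There are $\exp(O(K^{1/2}\log K))$ possible records.

Given the core, a record determines the set $E$ of types that have calm ends and satisfy $\Delta(\bar w-w-v)>3\tau$. For the true record, $\Delta g>2\tau$ on $E$, and $\phi(E)\ge\phi\{\Delta g>4\tau\}-o(1)$.

*Step 3 (price errors cause mismatches).* Fix a record with $\phi(E)\ge\delta/2$. Count the tenders with $e_i\in E$ and $0<\zeta_i-\Delta v(e_i)<\tau$. Given the core, this count is Poisson with mean at least $K\tau\delta/3$. It falls below $K\tau\delta/6$ with probability at most $\exp(-c\delta^2K^{2/3})$. A union bound covers all records.

These tenders have $|\zeta_i|<\eta$, so they lie in $S$. For the true record, each has mismatch cost at least $\tau$ against $\hat w$. So $\phi\{\Delta g>4\tau\}\ge\delta$ forces a total cost of at least $\delta^3K^{1/3}/6$. The opposite sign is symmetric, using tenders just below the threshold.

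By Step 1 and Markov's inequality,
$$\limsup_K\ \mathbb P\bigl(\phi\{|\Delta g|>4\tau\}\ge2\delta\bigr)\le6\chi(J_\varepsilon-J)/\delta^3 .$$

*Step 4 (from types to sites).* We have $|g(x)|\le|\Delta g(x,y)|+|g(y)|$ and $g(\partial)=0$. Also $\phi^-$ is bounded below and $\phi^+$ is bounded above. Suppose $\phi\{|\Delta g|>4\tau\}<2\delta$. Backward induction over the periods then gives $|g|\le4T\tau$ outside a set of sites of measure $C\delta$, where $C$ depends only on the instance.

Hence $K^{1/3}g(x)\to0$ in probability, as first $K\to\infty$ and then $\varepsilon\to0$. By Lemma 2(b), $K^{1/3}v(x)$ converges in law to $\beta(x)(4\gamma_I)^{1/3}Z$ for $x$ inside $I$. Finally, $\gamma_I\to\Gamma(x)$ as $\varepsilon\to0$. ∎

## 5 Limits of the Certificate

### 5.1 A floor for every policy

We use the variational form of the first Airy zero:
$$\inf\Bigl\{\frac\rho2\int_0^\infty F'^2+g\int_0^\infty yF(y)^2dy\ :\ F(0)=0,\ \int_0^\infty F^2=1\Bigr\}=\alpha(\rho g^2)^{1/3}. \tag{8}$$

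**Lemma 4 (cost of a small pool).** On a time interval of length at most one, let an integer walk $X$ jump up at rate $\rho^+(t)$ and down at rate $\rho^-(t)$. It may also jump up at finitely many fixed times. Suppose $\rho=\rho^++\rho^-\ge1$ and $0\le g(t)\le C$. Then, for every initial state and every $k$,
$$\mathbb E\Bigl[\mathbf 1\{X\ge0\text{ throughout},\ X_{\rm end}=k\}\,e^{-\int gX\,dt}\Bigr]\le C'\exp\Bigl(-\alpha\int(\rho g^2)^{1/3}dt\Bigr),$$
where $C'$ depends only on $C$.

*Proof.* *Step 1.* By monotone convergence, we may also kill the walk above a finite level. The expectation is then an entry of the solution matrix of a linear differential equation. The fixed jumps are contractions of $\ell^2$.

Between fixed jumps, the $\ell^2$ operator norm decays at rate at least $\min_{\|q\|=1}\mathcal E(q)$. Here $\mathcal E$ is minus the quadratic form of the generator:
$$\mathcal E(q)=\frac\rho2\sum_{j\ge-1}(q_{j+1}-q_j)^2+g\sum_{j\ge0}jq_j^2,\qquad q_{-1}=0 .$$

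*Step 2.* Let $F$ interpolate the values $F(j+1)=q_j$ linearly. Then
$$\int F'^2=\sum_j(q_{j+1}-q_j)^2,\qquad\int yF^2\le\sum_j(j+1)q_j^2,\qquad\int F^2=1-\frac16\int F'^2 .$$
Put $E_0=\alpha(\rho g^2)^{1/3}$. By (8), $\mathcal E+g\ge E_0(1-\mathcal E/(3\rho))$. Hence $\mathcal E\ge E_0-g-E_0^2/(3\rho)=E_0-O(1)$. ∎

**Theorem 3 (foresight floor).** Under Assumptions 1–2,
$$V^{\rm on}\le KV_f-\bigl(\tfrac12\mathsf AJ-o(1)\bigr)K^{1/3}.$$
Consequently $\mathcal G_K\ge((\tfrac12\mathsf A-\chi)J-o(1))K^{1/3}$, where $\frac12\mathsf A-\chi=0.172\ldots$

*Proof.* Fix a policy and a small $\varepsilon>0$. Apply (1) with the fluid potential. Cut every stretch into $\lceil K^{1/4}\rceil$ equal *slots*. Charge to each slot the mismatch costs of the tenders offered in it, together with $\int hX\,dt$ over the slot.

Condition on the history at the start of a slot, and let $\mathcal L$ be its expected charge. This history fixes all deliveries during the slot. Put $\beta_0=(1-\varepsilon)\min(u^-/\phi^-)$, with the minimum taken over the slot. We show, uniformly over policies, slots and histories, that
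$$\mathcal L\ge(1-o(1))\,\alpha K^{1/3}\int_{\rm slot}(\beta_0u^-h^2)^{1/3}dt-O(\log K). \tag{9}$$
The leading term is $O(K^{1/12})$, so we may assume $\mathcal L=O(K^{1/12})$.

*Step 1 (cost of a pickup rate).* Suppose the policy currently accepts at rate $K\rho$. For any $\delta$, an accepted surplus satisfies $\zeta\le(\zeta-\delta)_++\delta$. Expanding $\Psi$ shows that mismatch costs accrue at rate at least
$$K\bigl[\delta(u^--\rho)-\tfrac12\phi^-\delta^2-C|\delta|^3\bigr]\qquad\text{for all }|\delta|\le1.$$

Fix a small $\kappa>0$. Call a time *ordinary* if $|\rho-u^-|\le\kappa$, and *exceptional* otherwise. At ordinary times take $\delta=(u^--\rho)/\phi^-$. If $\kappa$ is small enough, the cost rate is at least
$$K\beta_0\bigl[\rho\log(\rho/u^-)-\rho+u^-\bigr]. \tag{10}$$
At exceptional times, a small fixed $\delta$ of the appropriate sign gives a cost rate of at least $cK(\rho+u^-)$.

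*Step 2 (removing exceptional times).* Keep the pickups made at ordinary times. At exceptional times, replace the pickups by independent Poisson points of rate $Ku^-$. Let $Q$ be the law of the new point process. Let $P$ be the Poisson law of rate $Ku^-$.

By Step 1, the expected number of points removed or inserted is $O(K^{1/12})$. Let $X'$ be the pool driven by the new pickups and the old deliveries, started with $\lceil K^{1/6}\rceil$ extra trucks. By Markov's inequality, the event $U=\{X'\ge0\text{ throughout}\}$ has $Q(U)=1-o(1)$.

Put $R=\int(h/\beta_0)X'dt$. The slot has length $O(K^{-1/4})$, so $\beta_0\mathbb E_Q[R\mathbf 1_U]\le\mathbb E\int hX\,dt+o(1)$.

By the Girsanov formula for point processes, $\beta_0$ times the relative entropy $\mathrm{KL}(Q\|P)$ is at most the expected integral of (10) over ordinary times. Therefore
$$\mathcal L\ge\beta_0\bigl(\mathrm{KL}(Q\|P)+\mathbb E_Q[R\mathbf 1_U]\bigr)-o(1).$$

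*Step 3 (the entropy bound).* Let $\Xi=\mathbb E_P[e^{-R}\mathbf 1_U]$ and $\varphi=-(R+\log\Xi)\mathbf 1_U$. Then $\mathbb E_Pe^\varphi\le2$. The inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Q\varphi-\log\mathbb E_Pe^\varphi$ gives
$$\mathcal L\ge-\beta_0\,Q(U)\log\Xi-O(1).$$
Apply Lemma 4 with $\rho^+=0$, $\rho^-=Ku^-$ and $g=h/\beta_0$, and sum over the $O(K)$ possible final states. This proves (9).

*Step 4 (sum up).* There are $O(K^{1/4})$ slots, so the logarithmic errors total $o(K^{1/3})$. Where $h>0$ we have $u^-=a/2$ and $\phi^-\le a/\beta$. Hence $(u^-)^2/\phi^-\ge\beta a/4$ there.

Let $\varepsilon\to0$ and use $4^{-1/3}\alpha=\mathsf A/2$. This proves the first claim. Theorem 1 then gives the second. ∎

### 5.2 The exact floor for exponential rewards

In the *separable exponential model*, a tender from time $t$ in cell $c$ to time $t'$ in cell $c'$ has intensity
$$f(e,r)=\Lambda(e)\,e^{-r},\qquad\Lambda(e)=\Lambda_{cc'}\,p_c(t)\,q_{c'}(t'),\qquad r\in\mathbb R.$$
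The pickup profiles $p_c$ and delivery profiles $q_c$ are positive and real-analytic on the closed period, and $q_\partial=1$. The rates $\Lambda_{cc'}\ge0$ are arbitrary, except that every cell has some outbound demand. Only finitely many tenders lie above any given reward.

Assumption 1 is immediate, and Lemma 7 verifies Assumption 2. In this model $u=\phi=\Lambda e^{-\Delta w}$ and $\beta=1$.

**Lemma 5 (the online value).** In this model, let $X$ be the idle process of a Poisson set of types with intensity $Ku$. Then
$$V^{\rm on}=KV_f+\log\Xi_K+O(1),\qquad\Xi_K=\mathbb E\bigl[\mathbf 1\{X\ge0\}\,e^{-\int X\,d\nu}\bigr].$$

*Proof.* *Step 1.* For a set $S$ of types picked up by time $t$, define
$$\mathcal Z(t,S)=\sum_{n\ge0}\frac{K^n}{n!}\int\mathbf 1\{S\cup\{e_1,\dots,e_n\}\text{ is feasible}\}\prod_i\Lambda(e_i)\,de_i,$$
where the $e_i$ range over types picked up after $t$. If $S$ is infeasible this is zero. Otherwise it lies between $1$ and $e^{K\int\Lambda}$.

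Write $t_e$ for the pickup time of $e$. For feasible $S$, splitting off the earliest added type gives
$$\mathcal Z(t,S)=1+K\int_{t_e>t}\mathcal Z(t_e,S\cup\{e\})\,\Lambda(e)\,de .$$

*Step 2.* Run any policy, with current accepted set $S$. Put
$$\theta(e)=\log\mathcal Z(t_e,S)-\log\mathcal Z(t_e,S\cup\{e\}).$$
Along the run, $\log\mathcal Z$ ends at zero. It drops by $\theta$ at each acceptance. By Step 1, its continuous decline totals $K\int e^{-\theta}\Lambda\,de$. Thus
$$V^\pi=\log\mathcal Z(0,\emptyset)+\sum_{\rm accepted}(r_i-\theta(e_i))-K\int e^{-\theta}\Lambda\,de .$$
Since $\int(r-\theta)_+e^{-r}dr=e^{-\theta}$, the last two terms together have expectation at most zero. Equality holds for the policy that accepts when $r\ge\theta$. So $V^{\rm on}=\log\mathcal Z(0,\emptyset)$.

*Step 3.* Substitute $\Lambda=ue^{\Delta w}$ in $\mathcal Z(0,\emptyset)$. The claim follows from the identities $\sum_i\Delta w(e_i)=\sum_mK_mw(m,0)-\int X\,d\nu$ and $V_f=\sum_mz^0_mw(m,0)+\int u$. ∎

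**Theorem 4 (the exact price of foresight).** In every separable exponential model, $V^{\rm on}=KV_f-(\alpha J+o(1))K^{1/3}$. Hence
$$\mathcal G_K=\Bigl(\bigl(2^{-1/3}\mathsf A-3\cdot2^{1/3}\,\mathbb EZ^2\bigr)J+o(1)\Bigr)K^{1/3}.$$
The coefficient of $J$ is $0.859\ldots$ If $J=0$, then $\mathcal G_K=O(\log K)$.

*Proof.* *Step 1 (upper bound on $\Xi_K$).* Condition on the number of loads between each pair of cells. Except with probability $e^{-c\sqrt K}$, every count is within $K^{3/4}$ of its mean.

On each pair of cells, $u$ has product form. So all pickup and delivery times are now independent, with densities proportional to $u^-$ and $u^+$ in their cells. The counts also fix $X$ at the cell boundaries. After dropping the atoms of $\nu$, which can only increase it, the conditional expectation factors over cells.

Consider a cell with $n^+$ deliveries and $n^-$ pickups. Run independent Poisson processes with rates proportional to $u^\pm$ and means $n^\pm$. They produce exactly these totals with probability at least $c/K$. Their total rate is $Ka(1+O(K^{-1/4}))$.

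By Lemma 4, the factor of this cell is at most $O(K)\exp\bigl(-(\alpha-o(1))K^{1/3}\int(ah^2)^{1/3}dt\bigr)$. Multiplying over cells gives $\log\Xi_K\le-(\alpha J-o(1))K^{1/3}$.

*Step 2 (lower bound: Appendix B).* Lemma 8 gives the matching lower bound. It also gives $\log\Xi_K\ge-O(\log K)$ when $J=0$.

*Step 3 (conclude).* Combine Lemma 5 with Theorem 1. When $J=0$, use $\mathbb EV^\star\le\mathbb ED_K(w)=KV_f+O(1)$. ∎

**An example.** Take one market and two periods. Loads from $t\in[0,1]$ to $t'\in[1,2]$ have $\Lambda=e^{t'-1}$. Loads offered at $t\in[1,2]$ end after the horizon and have $\Lambda=e^{2-t}$.

The potential $w(t)=\min(1,2-t)$ gives $u\equiv1$ and $z(t)=(1-t)_+$, so (2) holds. In the second period $a=2$ and $h=1$. Hence $J=2^{1/3}$ and $\mathcal G_K/K^{1/3}\to1.08\ldots$

## 6 Discussion

**A third part of the gap.** Theorem 3 applies to every bound that dominates the hindsight optimum on each path. Tightening the relaxation cannot remove this part of the gap. A certificate that removes it has to charge for future information, for example through the penalties of Brown, Smith and Sun (2010).

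**Where prices transfer poorly.** By Theorem 2, the sampling error of a fitted value scales with $h^{1/3}$, the cube root of its rate of decline. This error is present in an exact dual solution, so running the solver to convergence does not remove it.

## 7 Limitations

Clocks enter only through rest-inclusive trip times, as in the fluid analysis of [C]. Unlike that analysis, ours needs delivery times to have a density, so it does not cover fixed lane durations. Assumption 2 is a hypothesis in general and is verified for the separable exponential model. Outside that model we prove the floor on $\mathcal G_K$ but no matching upper bound. Theorem 2 concerns a random site rather than each fixed site. All results are asymptotic, and we do not claim that they account for the gaps measured in [C].

## 8 Conclusion

When truck values decline over time, the Lagrangian dual of a fleet behaves as an isotonic regression. Its prices have Chernoff errors of order $K^{-1/3}$, and its value lies about $\chi JK^{1/3}$ below the fluid value. Every online policy loses strictly more. An optimal policy checked against an exact relaxation therefore still receives an expected gap of order at least $K^{1/3}$.

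## Appendix A. Completing the Proof of Theorem 1: the Repair

We use the notation of Steps 3–4 of Theorem 1. Cut each stretch into $\lceil K^{1/4}\rceil$ equal slots.

**Lemma 6 (repair).** W.o.p. there is a feasible set $S$ with $X^S\le Kz+Y+O(b)$ that differs from $S_0$ in $O(bK^{1/4})$ tenders, all with $\eta<|\zeta_i|\le2\eta$.

*Proof.* Write $R^S=X^S-Kz-Y$.

*Step 1 (local errors).* The increments of $X^{S_0}$ have three parts: the core noise $N$, the noise of the other accepted tenders, and a drift.

Given the core, the other accepted tenders produce Poisson pickups and deliveries with mean $O(K^{0.45})$ per slot. Their noise within a slot is therefore at most $K^{1/4}$ w.o.p.

Since $\bar F(e,\Delta w+\Delta v)=u-\phi\,\Delta v+O(\eta^2)$, equation (5) shows that the drift at site $x$ is
$$K(u^+-u^-)+K(a/\beta)\,v(x)+O(K^{0.51}).$$
The first term integrates to the increment of $Kz$. By (4), the second term and $N$ together give the increment of $Y$, up to $O(K^{1/4})$ per slot and the jumps of $Y$. So w.o.p. $R^{S_0}$ varies by $O(b)$ on each slot. It is $O(1)$ at time zero.

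*Step 2 (flips).* Tenders with $\eta<\zeta_i\le2\eta$ lie in $S_0$ and may be dropped. Tenders with $-2\eta\le\zeta_i<-\eta$ lie outside $S_0$ and may be added. Call both kinds *reserve* tenders, and call either change a *flip*. Since $\phi^-$ is bounded below, w.o.p. each slot offers at least $cK^{0.45}$ reserve tenders of each kind. This is much larger than $b$.

Fix a constant $C_*$, to be chosen below. Process the periods in order, and the slots of each cell in order. In each slot, flip the earliest reserve tenders of the appropriate kind until $R^S$ at the end of the slot is within one of $C_*b$.

*Step 3 (flips spread out).* The flips in period $d$ are chosen without looking at the delivery sites of that period's reserve tenders. Given everything used in the choice, those sites are independent. They have bounded densities, because $\phi$ is bounded and $\phi^-$ is bounded below.

Suppose period $d$ has at most $CbK^{1/4}$ flips. By the binomial tail bound, w.o.p. each later slot then receives $O(Cb)$ of their deliveries.

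*Step 4 (induction).* The first slot of each market needs $O(C_*b)$ flips, which is $o(bK^{1/4})$. We claim that every other slot of period $d$ needs at most $C_db$ flips, where $C_d$ does not depend on $C_*$.

Assume this for earlier periods. By Steps 1 and 3, $R^S$ varies by $O(b)$ on a slot before that slot's own flips, with a constant that does not depend on $C_*$. It starts the slot within one of $C_*b$. The claim follows, and we may take $C_d$ so that $|R^S-C_*b|\le2C_db$ throughout the slot.

Choose $C_*=2\max_dC_d$. Then $0\le R^S\le O(b)$ after the first slots. In the first slots $|R^S|=O(b)$, while $Kz$ has order $K$. So $S$ is feasible. ∎

## Appendix B. Completing the Proof of Theorem 4

**Lemma 7 (regularity).** Every separable exponential model satisfies Assumption 2.

*Proof.* In a cell $c$ we have $u^-=\kappa^-p_ce^{-w}$ and $u^+=\kappa^+q_ce^{w}$, for constants $\kappa^->0$ and $\kappa^+\ge0$. So $u^-=\phi^-$ is bounded below. If $\kappa^+=0$, then $z$ is strictly decreasing, and $w$ is constant inside the cell by (2).

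Otherwise $z'$ has the sign of $w-g$, where $g=\frac12\log\bigl(\kappa^-p_c/(\kappa^+q_c)\bigr)$. Being analytic, $g$ has finitely many maximal intervals of strict increase. On each of them $w-g$ is strictly decreasing, so $z$ has no interior zero there.

Consider a component of $\{z>0\}$ with both ends inside the cell. It contains a point where $w>g$, followed by one where $w<g$. So it meets an interval of increase of $g$. Hence there are finitely many components.

On each component $w$ is constant, by (2). On the remaining intervals $z\equiv0$, so $w=g$. ∎

**Lemma 8 (lower bound on $\Xi_K$).** We have $\log\Xi_K\ge-(\alpha J+o(1))K^{1/3}$. If $J=0$, then $\log\Xi_K\ge-O(\log K)$.

*Proof.* Call a stretch *flat* if $w$ is constant on it. Cut the other stretches into finitely many *tight* intervals $I$, and put $\Theta_I=\int_Ia$. Choose the intervals and constants $\gamma_I>0$ so that $h/a\le\gamma_I$ on $I$ and $\sum_I\Theta_I\gamma_I^{2/3}\le J+\varepsilon$. Let $\ell$ be one more than the total number of flat and tight intervals.

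*Step 1 (fix the counts).* Let $K'=K-C_0$. For each pair $(I,I')$ of these intervals, allowing $I'=\partial$, require exactly $\lfloor K'\int_{I\times I'}u\rfloor$ loads. This event has probability $K^{-O(1)}$.

On this event, each interval has $n^+$ deliveries and $n^-$ pickups, within $\ell$ of $K'\int_Iu^\pm$. At every endpoint, $X-K'z=C_0z_m^0+O(1)$, with an error bound that does not depend on $C_0$. Choose $C_0$ so that $X-K'z\ge\ell+2$ at all endpoints.

The atoms of $\nu$ lie at endpoints where $z=0$, so they cost $O(1)$ in the exponent. Given the counts, all times are independent. We may therefore treat the intervals separately.

*Step 2 (flat intervals).* Drop $n\ge1$ uniform points into $n$ equal bins of $[0,1]$. Some cyclic shift of the bins has at least $j$ points in its first $j$ bins, for every $j$. So with probability at least $1/n$, every interval $[0,x]$ contains at least $nx-1$ points. By reflection, the same probability bound holds for the upper bound $nx+1$.

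Apply the lower bound to deliveries and the upper bound to pickups, each after its quantile transform. With probability at least $cK^{-2}$, the difference $X-K'z$ falls by at most $\ell+2$ on the interval. Then $X\ge0$. The interval has no idle cost, since $h=0$.

If $J=0$ there are no tight intervals, and the proof is complete.

*Step 3 (tight intervals).* Here $u^+=u^-$, and $X$ starts between $\ell$ and $O(1)$. In the clock $\int a\,dt$, the $n=n^++n^-$ event times are uniform on $[0,\Theta_I]$. They are independent of the order of the up and down steps. Each order has probability at least $2^{-n}$.

Put $\delta=\gamma_I\Theta_I/(n+1)$, so that $\delta\sim\gamma_I/K$. For a given order, with heights $X_0,\dots,X_n\ge0$, Jensen's inequality gives $\mathbb Ee^{-\int hX\,dt}\ge e^{-\delta\sum_jX_j}$.

Let $k=\min(n^+,n^-)$. Keep only the orders whose first $2k$ steps form a Dyck path, meaning a walk that returns to its starting height and never goes below it. At most $\ell$ steps remain, so $X\ge0$. The interval therefore contributes a factor of at least $c\Sigma$, where
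$$\Sigma=4^{-k}\sum_{\text{Dyck paths}}e^{-\delta\cdot\text{area}}.$$
The area is the sum of the heights above the starting height.

*Step 4 (counting paths).* Let $M$ be the symmetric matrix on $\{0,\dots,K\}$ whose only nonzero entries are $M_{j,j+1}=M_{j+1,j}=\frac12e^{-\delta(j+1/2)}$. The trace of $M^{2k}$ is a sum over closed walks, each with weight $4^{-k}e^{-\delta\sum\text{heights}}$.

Rotate a closed walk to start at its minimum, and lower it to height zero. This gives a Dyck path of no smaller weight. Each Dyck path has at most $2k(K+1)$ preimages. Hence, for every unit vector $q$,
$$\Sigma\ge\frac{\operatorname{tr}M^{2k}}{2k(K+1)}\ge\frac{\langle q,Mq\rangle^{2k}}{2k(K+1)} .$$

Choose a smooth $F$, compactly supported in $(0,\infty)$, that comes within $\varepsilon$ of the infimum in (8) for $\rho=g=1$. Take $q_j$ proportional to $F(\delta^{1/3}j)$. Riemann sums give
$$\langle q,Mq\rangle\ge1-(\alpha+\varepsilon+o(1))\delta^{2/3}.$$
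Since $2k\sim K\Theta_I$, we obtain $\log\Sigma\ge-(\alpha+\varepsilon+o(1))K^{1/3}\Theta_I\gamma_I^{2/3}$. Sum over the tight intervals and let $\varepsilon\to0$. ∎

## References

- Arlotto, A., Liang, Y., Liu, M., and Wei, Y. (2026). Online selection with disappearing types: protection levels and constant optimality gaps. arXiv:2611.41294.
- Balseiro, S. R., Ma, W., and Zhang, W. (2023). Dynamic pricing for reusable resources: the power of two prices. arXiv:2308.13822.
- Bray, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.
- Bray, R. L. (2026). The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.
- Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58.
- Chandrasekaran, A. (2026). Certified-gap dual-price policies for real-time truckload bid acceptance with relocating, clock-constrained resources. arXiv:2607.16891.
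- Chen, Y., Zhou, Y., Mo, B., Ying, J., Ruan, Y., and Ye, Z. (2026). Online linear programming with replenishment. arXiv:2601.14629.
- Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics* 16.
- Ferrari, P. L., and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Annals of Probability* 33.
- Gallego, G., and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40.
- Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields* 81.
- Groeneboom, P., and Wellner, J. A. (2001). Computing Chernoff's distribution. *Journal of Computational and Graphical Statistics* 10.
- Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. *Electronic Communications in Probability* 18.
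- Kim, J., and Randhawa, R. S. (2018). The value of dynamic pricing in large queueing systems. *Operations Research* 66.
- Komlós, J., Major, P., and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32 and 34.
- Li, X., and Ye, Y. (2019). Online linear programming: dual convergence, new algorithms, and regret bounds. arXiv:1909.05499.
- Mammen, E., and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes–Monograph Series* 55.
- Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā A* 31.
- Todorov, E. (2007). Linearly-solvable Markov decision problems. *Advances in Neural Information Processing Systems* 19.
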